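# The least variance growth of spring-coupled multilevel Monte Carlo methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spring couplings make the multilevel Monte Carlo (MLMC) method applicable to invariant measures of non-contractive SDE, but the known bounds on the level variance grow linearly in the time $T$. We determine how much of this growth is unavoidable for the order 1.5 strong Itô–Taylor scheme with step size $h$. Over all adapted springs whose fine-path weight has variance $O(Th^3)$, the least worst-case level variance is $(\gamma_\star+o(1))Th^3$ as $T\to\infty$ with $\log T=o(|\log h|)$. The constant $\gamma_\star$ is given by the largest solution of a matrix Fisher–KPP equation, and it is approached by springs with state-dependent stiffness.

We prove that $\gamma_\star>0$ if and only if the second moment Lyapunov exponent of the SDE is positive. In a double well at low temperature, $\gamma_\star$ obeys an Arrhenius law. It is then exponentially smaller than the rate of every stabilising constant spring, and of every spring that restores contractivity pointwise.

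## 1. Introduction

We study MLMC estimators for the invariant measure $\pi$ of

$$dX_t=a(X_t)\,dt+dW_t,\qquad X_0=x_0\in\mathbb R^d,\tag{1}$$

where the drift is dissipative but need not be contractive. Fine and coarse numerical paths of such an equation can separate. A spring holds them together, and Radon–Nikodym weights remove the resulting bias. The weights then drift apart, which makes the variance grow with $T$. Is this growth a defect of the springs that have been tried, or a property of the equation? If it cannot be removed, how slow can it be?

Our main contribution is an exact answer for the higher-order method of Hoel and Ragunathan [11]. Let $A=\nabla a$, let $\mathcal A$ be the generator of (1), and let $P$ be the largest bounded positive semidefinite solution of

$$\mathcal AP+A^\top P+PA=P^2.\tag{2}$$

The least growth rate of the level variance is $\gamma_\star h^3$, where $\gamma_\star=\int\operatorname{tr}(P\Sigma)\,d\pi$ and $\Sigma$ is an explicit matrix built from $\nabla^2a$. The lower bound covers nonlinear and path-dependent springs. It is matched by springs whose stiffness matrix is close to $P(x)$.

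MLMC [8] was applied to invariant measures of contractive equations in [9]. Fang and Giles [6] introduced the spring. For the Euler scheme they proved the variance bound $O(Th^2)$ when the spring constant $S$ exceeds half the one-sided Lipschitz constant $\lambda$. They noted that their spring need not be optimal, and they tested the rule $S(x)=\max(a'(x),0)$ numerically. The order 1.5 method of [11] has variance $O(Th^3)$ when $S>\lambda/2$ and $h\lesssim(T\log T)^{-1/2}$. Springs are also used for sensitivities in [7] and in [13], where adapted scalar stiffnesses are allowed. These works bound or estimate the variance of particular springs. We know of no earlier lower bound over all springs, and of no identification of the best one.

The control theory behind (2) is classical. See [15] for largest solutions of Riccati equations, [3] for random coefficients, and [10, 12] for ergodic problems. We borrow completion of squares and costate duality from this theory. For scalar logistic equations, the link between positive solutions and a principal eigenvalue is well known [2], and moment Lyapunov exponents are treated in [1]. Our problem differs from the standard ergodic one in having no running cost on the state, and we prove the facts that we need about it.

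Section 2 fixes the assumptions and the class of springs, and Section 3 states the results. Section 4 treats the double well, and Section 5 discusses limitations. All proofs are in Section 6.

## 2. Notation and the class of springs

### 2.1. Notation and assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. Symmetric matrices are ordered as quadratic forms. The space $C_b^m$ consists of bounded functions with bounded continuous derivatives up to order $m$. The constants $c,C>0$ may change from line to line.

**Assumption 1** (Regularity). The drift is $C^4$, and its derivatives of orders one to four are bounded.

**Assumption 2** (Dissipativity). There are $\alpha,\beta>0$ such that $\langle x,a(x)\rangle\le-\alpha|x|^2+\beta$ for all $x$.

Both assumptions hold throughout. Compared with [11], we require one more derivative and drop the Lipschitz condition on $Aa$. It is standard that $\pi$ exists, is unique and has a positive density, that $\sup_t\mathbb E|X_t|^2<\infty$, and that $X_t$ has full support for $t>0$.

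Fix $\lambda\ge0$ with $A+A^\top\le2\lambda I$, and put $k=2\lambda+1$. The generator $\mathcal A=a\cdot\nabla+\frac12\Delta$ acts entrywise on vectors and matrices. Define

$$\mathcal LQ=\mathcal AQ+A^\top Q+QA,\qquad \Sigma_{ij}=\frac5{12}\sum_{l,m}\partial_{lm}a_i\,\partial_{lm}a_j .$$

Let $\dot J_t=A(X_t)J_t$ with $J_0=I$. The *second moment Lyapunov exponent* is

$$\Lambda=\limsup_{t\to\infty}\frac1t\log\mathbb E\|J_t\|^2 .$$

### 2.2. Springs and their variance

For a continuous path $w$ with $w(0)=0$, one step of length $\tau$ of the order 1.5 scheme is

$$\Psi_\tau(x,w)=x+\tau a(x)+w(\tau)+A(x)\int_0^\tau w(s)\,ds+\frac{\tau^2}2\mathcal Aa(x).$$

The scheme *driven by* a process starts at $x_0$ and applies this map to the successive increments of that process. The fine scheme has step $h$ and the coarse scheme has step $\delta=2h$. Both are recorded at the times $t_n=n\delta$, $n\le N$, where $T=N\delta$.

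A *spring* is a pair $(u^f,u^c)$ of progressively measurable processes for which the weights

$$R^\bullet_t=\exp\Big(-\int_0^t\langle u^\bullet,dW\rangle-\frac12\int_0^t|u^\bullet|^2ds\Big),\qquad\bullet\in\{f,c\},$$

are martingales. Let $Y^f$ be the fine scheme driven by $W+\int u^fds$, and let $Y^c$ be the coarse scheme driven by $W+\int u^cds$. The level correction is

$$\Xi_n(\Phi)=\Phi(Y^f_n)R^f_{t_n}-\Phi(Y^c_n)R^c_{t_n}.$$

By Girsanov's theorem, its mean does not depend on the spring. The spring of [11] has this form, with $u^f$ and $u^c$ affine in time on each fine step.

Let $\mathcal B$ be the set of payoffs that are bounded by $1$ and $1$-Lipschitz. We measure a spring by its worst variance up to time $T$,

$$\mathcal V=\max_{n\le N}\ \sup_{\Phi\in\mathcal B}\operatorname{Var}\Xi_n(\Phi).$$

We now describe the springs that turn out to be optimal. For a matrix field $K\in C_b^2$, let $\dot J^K_t=(A-K)(X_t)J^K_t$ with $J_0^K=I$. Call $K$ *stabilising* if $\sup_x\mathbb E_x\|J_t^K\|^2\le Ce^{-ct}$ for all $t$. In that case set

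$$Q_K(x)=\mathbb E_x\int_0^\infty\big(K(X_t)J_t^K\big)^\top K(X_t)J_t^K\,dt,\qquad\gamma(K)=\int\operatorname{tr}(Q_K\Sigma)\,d\pi .$$

The *feedback spring with stiffness $K$* has $u^f=0$ and

$$u^c_t=\mathbf 1_{n<\nu}\,K(Y_n^f)(Y^f_n-Y^c_n),\qquad t_n\le t<t_{n+1}.$$

The release time $\nu$ is the first $n$ at which

$$|Y_n^f|>\log^2h,\quad\text{or}\quad|Y^f_n-Y^c_n|>\rho_h:=e^{-\sqrt{|\log h|}},\quad\text{or}\quad|R^c_{t_n}-1|>\tfrac12 .$$

Releasing the spring introduces no bias. The springs of [6, 11] pull on both paths, so their relative stiffness is $K=2SI$.

## 3. Theoretical results

The first result identifies the constant $\gamma_\star$ and decides when it vanishes.

**Theorem 1** (The Fisher–KPP equation). *Equation (2) has a largest bounded positive semidefinite $C^2$ solution $P$. It lies in $C_b^3$ and satisfies $P\le kI$. With $\gamma_\star=\int\operatorname{tr}(P\Sigma)\,d\pi$,*

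$$\gamma_\star>0\iff P\not\equiv0\iff\Lambda>0 .$$

The following picture motivates (2), although the proofs do not rely on it. The leading local error of the order 1.5 scheme is centred and even in the noise, so it acts like an independent white noise of covariance $h^3\Sigma$. The difference of the paths follows $\dot D=AD-u$ plus this noise, while the weights accumulate the variance $\mathbb E\int|u|^2dt$. Equation (2) is the Riccati equation for keeping $D$ small with the least energy.

**Theorem 2** (Variance of feedback springs). *Let $K$ be stabilising, and use the feedback spring with stiffness $K$.*

*(a) For all sufficiently small $h$ and all $T\ge1$, $\ \max_{n\le N}\sup_{\Phi\in\mathcal B}\mathbb E\,\Xi_n(\Phi)^2\le CTh^3$.*

*(b) If $T\to\infty$ and $Th^3\to0$, then $\mathcal V/(Th^3)\to\gamma(K)$.*

*(c) Any symmetric $K\in C_b^3$ with $K\ge cI$ and $\mathcal LK\le K^2-cI$ for some $c>0$ is stabilising, and $\gamma(K)\le\int\operatorname{tr}(K\Sigma)\,d\pi$. For $\kappa\in(0,1]$, the largest solution $P_\kappa$ of $\mathcal LQ=Q^2-\kappa I$ is such a field, and $\int\operatorname{tr}(P_\kappa\Sigma)\,d\pi\downarrow\gamma_\star$ as $\kappa\downarrow0$.*

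*Remark.* Part (a) places no $T$-dependent restriction on $h$, so the coarsest step may be of order $T^{-1/3}$. Variance times cost is then $O(4^{-\ell}T^{4/3})$ on level $\ell$. For $\Phi\in\mathcal B$ and $T\asymp|\log\epsilon|$, the usual sample allocation [8] gives the cost $O(\epsilon^{-2}|\log\epsilon|^{4/3})$. The bound in [11] is $O(\epsilon^{-2}|\log\epsilon|^{3/2}(\log|\log\epsilon|)^{1/2})$.

The main result is that no spring beats $\gamma_\star$.

**Theorem 3** (Lower bound for all springs). *For all $\eta>0$ and $M\ge0$ there are $c,T_0>0$ with the following property. If $T_0\le T\le h^{-c}$, then every spring with $\mathbb E(R_T^f-1)^2\le MTh^3$ satisfies*

$$\mathcal V\ge(\gamma_\star-\eta)\,Th^3 .$$

The condition on $R^f$ excludes importance sampling of the fine path. It is automatic when the spring acts only on the coarse path. For the spring of [11], it is obtained in the proof of Theorem 5 there. Theorems 2 and 3 together answer our question.

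**Corollary 4** (Optimal growth rate). *Fix $M\ge0$, and take the infimum over the springs of Theorem 3. If $T\to\infty$ and $\log T=o(|\log h|)$, then*

$$\frac{\inf\mathcal V}{Th^3}\longrightarrow\gamma_\star=\inf_{K\text{ stabilising}}\gamma(K).$$

*In particular, linear growth of order $Th^3$ is unavoidable if and only if $\Lambda>0$.*

## 4. A double well at low temperature

Let $d=1$ and $a=-bV'$, where $b$ is large. We assume that $V$ is real-analytic, that its derivatives of orders two to five are bounded, and that $-V'$ satisfies Assumption 2. We also assume that $V$ has exactly three critical points, all nondegenerate: two minima and a maximum $x_s$. An example is $(x^4+1)/(x^2+1)$, which appears in the two-dimensional test of [11]. Normalise $\min V=0$, and put

$$H=V(x_s),\qquad H_1=\inf\{V(x):V''(x)<0\}<H .$$

**Theorem 5** (Arrhenius law). *As $b\to\infty$, the following hold.*

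*(a) $\gamma_\star=e^{-2bH+o(b)}$, and explicit stiffnesses attain this exponential rate.*

*(b) Every stabilising $K$ with $K\ge a'$ has $\gamma(K)\ge e^{-2bH_1-o(b)}$.*

*(c) Every stabilising constant $K$ has $\gamma(K)\ge b^{-C}$.*

Deleting the term $\mathcal AP$ from (2) gives $P=2\max(a',0)$, which is exactly the adaptive rule of [6]. That rule is therefore the frozen-coefficient approximation of the optimal spring. Part (b) applies to its smooth majorants, and it shows that restoring contractivity at every point is exponentially wasteful. The optimal rate has the exponential order of the probability of being at the top of the barrier.

Part (a) also shows that chaos is not needed for the growth. The almost sure Lyapunov exponent is $\int a'\,d\pi=-2\int a^2d\pi<0$, and yet $\gamma_\star>0$ for large $b$.

## 5. Conclusion and future scope

For the order 1.5 scheme, the linear growth of the level variance is a property of the SDE. It is forced exactly when $\Lambda>0$, and its least rate is determined by (2). Solving (2) is impractical in high dimension, but by Theorem 2(c) any positive strict supersolution gives a spring with a certified rate.

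The results are asymptotic, and we have not tested them numerically. The lower bound concerns the worst payoff and the worst time up to $T$, and it is proved for $T\le h^{-c}$. It does not cover couplings that rotate the noise, look ahead, branch, or importance-sample the fine path. Determining the optimal rates for those classes remains open here.

## 6. Theoretical proofs

### Auxiliary results for the exact solution

Let $S_t$ be the Markov semigroup of (1).

**Lemma 1.** *Let $F(x,Q)$ be polynomial in $Q$ with coefficients in $C_b^2$. Suppose that a bounded Borel field $Q$ satisfies $Q=S_tQ+\int_0^tS_sF(\cdot,Q)\,ds$ for all $t$. Then $Q\in C_b^3$ and $\mathcal AQ+F(\cdot,Q)=0$.*

*Proof.* The Bismut–Elworthy–Li formula [4] states that $\nabla S_tg=t^{-1}\mathbb E_x[g(X_t)\int_0^tJ_s^\top dW_s]$. The first three derivatives of the flow in $x$ are bounded by $Ce^{Ct}$. Differentiating the formula therefore gives

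$$\|S_tg\|_{C_b^{m+1}}\le C(1+t^{-1/2})e^{Ct}\|g\|_{C_b^m},\qquad m=0,1,2,$$

where $g$ may be bounded and Borel if $m=0$. The hypothesis implies $Q=\int_0^\infty e^{-\mu t}S_t(\mu Q+F(\cdot,Q))\,dt$ for every $\mu>0$. Taking $\mu$ large and applying the estimate three times gives $Q\in C^3_b$. Itô's formula then gives the equation. ∎

**Lemma 2.** *For all $x$ and $\eta,\mu>0$ there are $r,C$ such that $\mathbb P_x\big(\int_0^t\mathbf 1_{|X_s|>r}\,ds\ge\eta t\big)\le Ce^{-\mu t}$ for all $t$.*

*Proof.* The function $g=e^{\alpha|x|^2/2}$ satisfies $\mathcal Ag\le(C_0-\alpha^2|x|^2/2)g$ for some $C_0$. Hence $\mathbb E_x\exp(\frac{\alpha^2}2\int_0^t|X_s|^2ds)\le g(x)e^{C_0t}$. Apply Markov's inequality with $r$ large. ∎

In the next two lemmas, $u$ is an adapted square-integrable control and

$$\dot D=A(X)D-u,\qquad D_0=z.$$

For $\kappa,\theta\in[0,1]$, put

$$\mathcal J_t(u)=\mathbb E_x\Big[\int_0^te^{-\theta s}\big(|u_s|^2+\kappa|D_s|^2\big)ds+ke^{-\theta t}|D_t|^2\Big].$$

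**Lemma 3.** *The equation $\mathcal LQ=Q^2+\theta Q-\kappa I$ has a largest bounded positive semidefinite $C^2$ solution $P_{\kappa,\theta}$. It lies in $C_b^3$, is at most $kI$, and satisfies*

$$\langle z,P_{\kappa,\theta}(x)z\rangle=\lim_{t\to\infty}\min_u\mathcal J_t(u).\tag{3}$$

*If $\kappa>0$, then $P_{\kappa,0}\ge c\kappa I$.*

*Proof.* Let $F(Q)=A^\top Q+QA-Q^2-\theta Q+\kappa I$. By the contraction principle, $Q_t=kI+\int_0^tS_{t-s}F(Q_s)\,ds$ has a unique local solution in $C_b$. By the Markov property, $Q_{t-s}(X_s)+\int_0^sF(Q_{t-r})(X_r)\,dr$ is a martingale in $s$. Since $D$ has finite variation, the product rule gives

$$\mathcal J_t(u)=\langle z,Q_t(x)z\rangle+\mathbb E_x\int_0^te^{-\theta s}|u_s-Q_{t-s}(X_s)D_s|^2ds .\tag{4}$$

Thus $\langle z,Q_t(x)z\rangle=\min_u\mathcal J_t(u)\ge0$.

Under the control $u=kD$ we have $\frac d{ds}k|D|^2\le-|u|^2-\kappa|D|^2$. Using this control on a final time interval shows that $Q_t$ is non-increasing in $t$. Hence $0\le Q_t\le kI$, and the solution is global. By dominated convergence, its limit satisfies the hypothesis of Lemma 1.

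Any other bounded positive semidefinite solution $Q$ satisfies (4), with $Q$ replacing both $Q_t$ and the terminal weight $kI$. Taking $u=kD$ and $t\to\infty$ gives $Q\le kI$. Taking the minimiser of $\mathcal J_t$ then gives $Q\le Q_t$ for every $t$, which proves maximality.

Finally, $|z|^2\le C\int_0^1(|D|^2+|u|^2)\,ds$ for every control, which gives the last claim. ∎

Write $P=P_{0,0}$ and $P_\kappa=P_{\kappa,0}$. Let $\dot D^*=(A-P)(X)D^*$ with $D_0^*=z$, and put $y_t=P(X_t)D_t^*$. By (2), the drift of $y$ is $-A^\top y$. Hence, for every control,

$$\langle z,P(x)z\rangle=\mathbb E_x\int_0^t\langle u_s,y_s\rangle\,ds+\mathbb E_x\langle D_t,y_t\rangle .\tag{5}$$

**Lemma 4.** *(a) The kernel $\mathcal N$ of $P(x)$ does not depend on $x$, and $A(x)\mathcal N\subset\mathcal N$.*

*(b) $\mathbb E_x|y_t|^2\le Ce^{-ct}$, with constants depending on $x$ and $z$, and $\mathbb E_x\int_0^\infty|y_t|^2dt=\langle z,P(x)z\rangle$.*

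*(c) $P_\kappa\downarrow P$ locally uniformly as $\kappa\downarrow0$, and $P_{0,\theta}\uparrow P$ pointwise as $\theta\downarrow0$.*

*Proof.* (a) Suppose $P(x)z=0$. Then (5) with $u=y$ and $D=D^*$ gives $P(X_t)D_t^*=0$ almost surely. For $t\le1$ we have $|D_t^*-z|\le Ct$, so $|P(X_t)z|\le Ct$. Since $X_t$ has full support, $|P(x')z|\le Ct$ for every $x'$. Letting $t\to0$ shows that the kernel is constant. It follows that $D_t^*\in\mathcal N$, and differentiating at $t=0$ gives $A(x)z\in\mathcal N$.

(b) Assume $P\not\equiv0$, and let $m(x)$ be the least eigenvalue of $P(x)$ on $\mathcal N^\perp$. It is continuous and positive, and $P^2\ge mP$. The process $f_t=\langle D_t^*,y_t\rangle$ has drift $-|y_t|^2\le-m(X_t)f_t$. So $f_t\exp\int_0^tm(X_s)\,ds$ is a supermartingale. Also $f_t\le ke^{2\lambda t}|z|^2$.

Apply Lemma 2 with $\eta=\frac12$ and $\mu=2\lambda+1$, and let $m_r=\min_{|x|\le r}m$. Then $\mathbb E_xf_t\le C(e^{-m_rt/2}+e^{-t})$. Since $|y_t|^2\le kf_t$, the decay follows. The identity follows from (5) with $u=y$.

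(c) Monotonicity follows from (3). The limit of $P_\kappa$ solves (2) by Lemma 1 and dominates $P$, so it equals $P$. Dini's theorem gives local uniformity.

For the second limit, use

$$e^{-\theta s}|u|^2\ge2\langle u,y\rangle-e^{\theta s}|y|^2,\qquad ke^{-\theta t}|D|^2\ge2\langle D,y\rangle-e^{\theta t}|y|^2/k .$$

For small $\theta$, (3), (5) and part (b) give

$$\langle z,P_{0,\theta}(x)z\rangle\ge2\langle z,P(x)z\rangle-\mathbb E_x\int_0^\infty e^{\theta s}|y_s|^2ds .$$

The right side tends to $\langle z,P(x)z\rangle$ as $\theta\downarrow0$. ∎

### Proof of Theorem 1

Existence and regularity were proved in Lemma 3.

Suppose $P\not\equiv0$. Then $P(x_0)\ne0$ by Lemma 4(a). With $u=0$, (5) gives $\langle z,P(x_0)z\rangle\le\|J_tz\|_2\|y_t\|_2$. So $\Lambda>0$ by Lemma 4(b).

Suppose $P\equiv0$, and fix $\eta>0$. Take $r$ from Lemma 2 with $\mu=2\lambda+1$. Choose $\kappa$ so that $\|P_\kappa\|\le\eta$ on $\{|x|\le r\}$. Since $\mathcal LP_\kappa\le\|P_\kappa\|P_\kappa$, the process

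$$\langle J_tz,P_\kappa(X_t)J_tz\rangle\exp\Big(-\int_0^t\|P_\kappa(X_s)\|\,ds\Big)$$

is a supermartingale. Outside the event of Lemma 2, the integral is at most $(1+k)\eta t$. On that event we use $\|J_t\|^2\le e^{2\lambda t}$. As $P_\kappa\ge c\kappa I$, we obtain $\mathbb E|J_tz|^2\le Ce^{(1+k)\eta t}$. Since $\eta$ is arbitrary, $\Lambda\le0$.

It remains to show that $\gamma_\star=0$ implies $P\equiv0$. We have $\operatorname{tr}(P\Sigma)=\frac5{12}\sum_{l,m}\langle\partial_{lm}a,P\,\partial_{lm}a\rangle$. So $\gamma_\star=0$ forces $\partial_{lm}a(x)\in\mathcal N$ for all $x,l,m$.

Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. Then $\hat A=\Pi A$ is constant, and $\hat A=\hat A\Pi$ by Lemma 4(a). Hence $\Pi X$ is an Ornstein–Uhlenbeck process and $\Pi J_t=e^{t\hat A}\Pi$. The second moments of $\Pi X$ are bounded, so $\int_0^\infty\|e^{t\hat A}\Pi\|^2dt<\infty$. Since $y_t\in\mathcal N^\perp$, (5) gives $\langle z,P(x)z\rangle=\mathbb E_x\langle e^{t\hat A}\Pi z,y_t\rangle$. The right side tends to zero along a sequence of times, so $P\equiv0$. ∎

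### Auxiliary results for the scheme

From now on $h$ is small. Let $\bar X$ be the fine scheme driven by a Brownian motion $W$, and let $w_n=W_{t_n+\cdot}-W_{t_n}$. Put

$$\varepsilon_n=\bar X_{n+1}-\Psi_\delta(\bar X_n,w_n).$$

Let $\mathbb E_n$ denote conditional expectation at time $t_n$. We write $O_n(r)$ for a quantity whose conditional $L^q$ norm is at most $C_q(1+|\bar X_n|)^mr$ for every $q$, with a fixed exponent $m$. Coefficients without an argument are evaluated at $\bar X_n$.

**Lemma 5.** *Let $Q\in C_b^3$ be symmetric, and put $Q_n=Q(\bar X_n)$.*

*(a) $\varepsilon_n=e_n+O_n(h^{5/2})$ and $\mathbb E_n\varepsilon_n=O_n(h^3)$. Here $e_n$ is even in $w_n$, has conditional $L^q$ norm at most $C_qh^2$, and satisfies $\mathbb E_ne_ne_n^\top=\delta h^3\Sigma$.*

*(b) $\mathbb E_nQ_{n+1}=Q_n+\delta\mathcal AQ+O_n(h^{3/2})$.*

*(c) For vectors $z,z',v,v'$ known at time $t_n$, and $\chi,\chi'\in\{0,1\}$,*

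$$\begin{aligned}\mathbb E_n\langle z+\delta v+\chi\varepsilon_n,\,Q_{n+1}(z'+\delta v'+\chi'\varepsilon_n)\rangle={}&\langle z,Qz'\rangle+\delta\big[\langle z,(\mathcal AQ)z'\rangle+\langle v,Qz'\rangle+\langle z,Qv'\rangle\big]\\&+\chi\chi'\delta h^3\operatorname{tr}(Q\Sigma)\\&+O_n(h^{3/2})(|z|+|v|+h^{3/2})(|z'|+|v'|+h^{3/2}).\end{aligned}$$

*(d) Let $\bar Y$ be the coarse scheme driven by $W+\int u\,ds$. Put $D_n=\bar X_n-\bar Y_n$ and $U_n=\int_{t_n}^{t_{n+1}}u\,ds$. Then*

$$D_{n+1}=D_n+\delta AD_n+\varepsilon_n-U_n+r_n,\qquad|r_n|\le C\delta|D_n|^2+O_n(h^{3/2})|D_n|+C\delta\int_{t_n}^{t_{n+1}}|u|\,ds .$$

*Proof.* (a) Let $(W_1,Z_1)$ and $(W_2,Z_2)$ be the values of $(w(h),\int_0^hw)$ on the two fine steps. Let $x'$ be the state after the first of them. Subtracting the coarse step gives

$$\varepsilon_n=h\big[a(x')-a-AW_1-h\mathcal Aa\big]+\big[A(x')-A\big]Z_2+\tfrac{h^2}2\big[\mathcal Aa(x')-\mathcal Aa\big].$$

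We have $x'-\bar X_n=W_1+ha+AZ_1+O_n(h^2)$. By Taylor's formula, the first bracket equals

$$\tfrac12\big(\nabla^2a[W_1,W_1]-h\Delta a\big)+\big(A^2Z_1+h\nabla^2a[a,W_1]+\tfrac16\nabla^3a[W_1,W_1,W_1]\big)+O_n(h^2).$$

The middle group is odd in the noise and is $O_n(h^{3/2})$. The second term of $\varepsilon_n$ is centred and equals $\nabla^2a[W_1,Z_2]+O_n(h^{5/2})$. The third term is $O_n(h^{5/2})$, with conditional mean $O_n(h^3)$. So we may take

$$e_n=\tfrac h2\big(\nabla^2a[W_1,W_1]-h\Delta a\big)+\nabla^2a[W_1,Z_2].$$

These two parts are uncorrelated. Their covariances are $h^4/2$ and $h^4/3$ times $\frac{12}5\Sigma$, and the sum is $2h^4\Sigma=\delta h^3\Sigma$.

(b) Use Taylor's formula and $\bar X_{n+1}-\bar X_n=w_n(\delta)+\delta a+O_n(h^{3/2})$.

(c) The increment $Q_{n+1}-Q_n$ is a linear function of $w_n(\delta)$ plus $O_n(h)$. Since $e_n$ is even, (a) gives $\mathbb E_n[Q_{n+1}\varepsilon_n]=O_n(h^3)$. Also $\mathbb E_n\langle\varepsilon_n,Q_{n+1}\varepsilon_n\rangle=\delta h^3\operatorname{tr}(Q\Sigma)+O_n(h^{9/2})$. Now expand the product and use (b).

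(d) The shift adds $U_n+A(\bar Y_n)\int_{t_n}^{t_{n+1}}(t_{n+1}-s)u_s\,ds$ to the coarse step. Subtract the two values of $\Psi_\delta$. Then use $|a(x)-a(y)-A(x)(x-y)|\le C|x-y|^2$, the Lipschitz continuity of $A$, and $|\mathcal Aa(x)-\mathcal Aa(y)|\le C(1+|x|)|x-y|$. ∎

We shall use the following consequence of Jensen's inequality and the 2-smoothness of $L^q$ [14]. If $q\ge2$ and $\mathbb E[\xi\mid\zeta]=0$, then

$$\|\zeta+\xi\|_q^2\le\|\zeta\|_q^2+2(q-1)\|\xi\|_q^2 .\tag{6}$$

**Lemma 6.** *(a) If either scheme is driven by a Brownian motion, then its $L^q$ norms are at most $Cq$, uniformly in $n$, $h$ and $q\ge2$.*

*(b) Let $g$ be bounded and continuous. The average of $\mathbb Eg(\bar X_n)$ over a time window of length $L$ tends to $\int g\,d\pi$ as $h\to0$ and $L\to\infty$, uniformly in the position of the window.*

*Proof.* (a) The mean of a step of length $\tau$ from $x$ has squared norm at most $(1-\alpha\tau)|x|^2+C\tau$. The centred part is Gaussian, with squared $L^q$ norm at most $Cq\tau$. Apply (6) and iterate.

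(b) By (a), the averaged laws are tight. Summing Lemma 5(b) shows that every limit point $\mu$ satisfies $\int\mathcal A\varphi\,d\mu=0$ for all $\varphi\in C_c^\infty$. Such a probability measure is invariant by Echeverría's theorem [5, Theorem 4.9.17]. So $\mu=\pi$. ∎

### Proof of Theorem 2

Put $\mathcal L_KQ=\mathcal AQ+(A-K)^\top Q+Q(A-K)$. For symmetric $B\in C_b^2$, define the bounded continuous field

$$Q^B(x)=\mathbb E_x\int_0^\infty(J_t^K)^\top B(X_t)J_t^K\,dt .$$

The process $(J_t^K)^\top Q^B(X_t)J_t^K+\int_0^t(J_s^K)^\top B(X_s)J_s^K\,ds$ is a martingale. Conjugating by $(J_t^K)^{-1}$ and applying Lemma 1 gives $Q^B\in C_b^3$ and $\mathcal L_KQ^B=-B$. Note that $Q^{K^\top K}=Q_K$ and $Q^I\ge cI$.

Here $\bar X=Y^f$ and $\bar Y=Y^c$. Write $R_n=R^c_{t_n}$, $u_n=K(\bar X_n)D_n$ and $f_n^B=\langle D_n,Q^B(\bar X_n)D_n\rangle$.

*Step 1: one step before release.* On $\{n<\nu\}$, every power of $1+|\bar X_n|$ is bounded by a power of $|\log h|$, and $|D_n|\le\rho_h$. Apply Lemma 5(c) and (d) with $z=z'=D_n$ and $v=v'=(A-K)D_n$. On this event,

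$$\mathbb E_nf^B_{n+1}=f^B_n-\delta\langle D_n,BD_n\rangle+\delta h^3\operatorname{tr}(Q^B\Sigma)+o(\delta)\big(|D_n|^2+h^3\big),\tag{7}$$

where $o(\delta)$ is uniform. On the same event, the conditional $L^4$ norms of $\bar X_{n+1}-\bar X_n$ and $D_{n+1}-D_n$ are at most $C\sqrt\delta$ and $C\sqrt\delta(|D_n|+h^{3/2})$. Hence

$$\mathbb E_n(f^B_{n+1}-f^B_n)^2\le C\delta\big(|D_n|^2+h^3\big)^2 .$$

*Step 2: a moment above the second.* Let $s_n=f_n^I+h^3$, which is comparable to $|D_n|^2+h^3$. For $q\in[1,2]$ and $x\ge-1$, convexity in $q$ gives $(1+x)^q\le1+qx+(q-1)x^2$. So on $\{n<\nu\}$,

$$\mathbb E_ns_{n+1}^q\le s_n^q+q\delta s_n^{q-1}(Ch^3-cs_n)+C(q-1)\delta s_n^q .$$

Fix $q>1$ close to $1$. By Young's inequality, the right side is at most $(1-c\delta)s_n^q+C\delta h^{3q}$. Therefore

$$\sup_n\mathbb E[\mathbf 1_{n\le\nu}s_n^q]\le Ch^{3q},\qquad\mathbb Es_{N\wedge\nu}^q\le CTh^{3q}.\tag{8}$$

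*Step 3: the weight and the release.* The increment of the weight is

$$R_{n+1}-R_n=\mathbf 1_{n<\nu}R_n\big(e^{-\langle u_n,w_n(\delta)\rangle-\delta|u_n|^2/2}-1\big).$$

Its conditional $L^{2q}$ norm is at most $C\sqrt\delta\,|u_n|\mathbf 1_{n<\nu}$. By (6) and (8), $\|R_N-1\|_{2q}^2\le CTh^3$.

By Lemma 6(a), $\mathbb P(|\bar X_n|>\log^2h)$ is smaller than every power of $h$. Markov's inequality for the other two release conditions gives

$$\mathbb P(\nu\le N)\le CTh^4+CTh^{3q}\rho_h^{-2q}+C\min\{Th^3,(Th^3)^q\}.$$

This is $O(Th^3)$, and it is $o(Th^3)$ if $Th^3\to0$. For $\Phi\in\mathcal B$ and $n\le N$,

$$\|\Xi_n(\Phi)\|_2\le\|R_N-1\|_2+\|\min(|D_n|,2)\|_2\le\|R_N-1\|_2+\big(Ch^3+4\mathbb P(\nu\le N)\big)^{1/2}.\tag{9}$$

This proves (a).

*Step 4: the exact rate.* We have $\operatorname{Var}\Xi_N(1)=\mathbb E(R_N-1)^2$. In view of (9), it suffices to find the asymptotics of this quantity. It equals

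$$\sum_{n<N}\mathbb E\big[\mathbf 1_{n<\nu}R_n^2(e^{\delta|u_n|^2}-1)\big]=\delta\sum_{n<N}\mathbb E\big[\mathbf 1_{n<\nu}|u_n|^2\big]+o(Th^3).$$

Indeed, $\mathbf 1_{n<\nu}(R_n-1)$ is bounded and tends to zero in $L^2$, while $\mathbf 1_{n<\nu}|u_n|^2/h^3$ is bounded in $L^q$.

Now sum (7) with $B=K^\top K$ over $n<N\wedge\nu$. By (8), the boundary term is $O(T^{1/q}h^3)$ and the errors add up to $o(Th^3)$. By Lemma 6(b) and $\mathbb P(\nu\le N)\to0$, the trace terms add up to $(\gamma(K)+o(1))Th^3$. This proves (b).

For (c), note that $\mathcal L_KK=\mathcal LK-2K^2\le-K^2-cI$. Apply Itô's formula to $\langle J_t^Kz,K(X_t)J_t^Kz\rangle$. Since $cI\le K\le CI$, this gives uniform exponential decay and $Q_K\le K$. The statements about $P_\kappa$ follow from Lemmas 3 and 4(c). ∎

### Proof of Theorem 3

We first bound the energy of any shift that keeps the paths close.

**Proposition 1.** *Let $\eta>0$ and constants $(C_q)_{q\ge2}$ be given. There are $c,\Theta_0,C_0>0$ with the following property. In the setting of Lemma 5(d), suppose that for all $n\le N$ and $q\ge2$,*

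$$\|D_n\|_q\le C_q,\qquad\mathbb E\min(|D_n|^2,1)\le\Theta h^3,$$

*where $\Theta_0\le\Theta\le h^{-c}$. If $T\ge C_0\log\Theta$, then $\mathbb E\int_0^T|u|^2dt\ge(\gamma_\star-\eta)Th^3$.*

*Proof.* We may assume that the energy is finite and that $\eta$ is small. Hölder's inequality on $\{|D_n|>1\}$ gives, for each $p\ge2$,

$$\mathbb E|D_n|^p\le C(\Theta h^3)^{9/10}.\tag{10}$$

By Lemma 4(c), we can choose $\theta>0$ so that $Q=P_{0,\theta}$ satisfies $\int\operatorname{tr}(Q\Sigma)\,d\pi\ge\gamma_\star-\eta$. Put $L_2=\theta^{-1}\log\Theta$ and $L_1=L_2/\eta$, both rounded up to multiples of $\delta$, and let $L=L_1+L_2$. Then $e^{CL}\le\Theta^{C'}$. Below, $\Theta^C$ denotes a power of $\Theta$ whose exponent does not depend on $h$, $T$, $\Theta$ or $u$.

*Step 1: a reference process.* Consider a block $n_0\le n<n_1$ of time length $L$ in $[0,T]$. Let $\chi_n=1$ during its first $L_1$ time units, and $\chi_n=0$ afterwards. Define

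$$\tilde D_{n_0}=0,\qquad\tilde D_{n+1}=\tilde D_n+\delta(A-Q-\theta I)\tilde D_n+\chi_n\varepsilon_n,\qquad y_n=Q(\bar X_n)\tilde D_n .$$

By Lemmas 5(a) and 6(a) and (6), $\|\tilde D_{n+1}\|_8^2\le(1+C\delta)\|\tilde D_n\|_8^2+Ch^4$. Hence, throughout the block,

$$\|\tilde D_n\|_8\le\Theta^Ch^{3/2},\qquad\|y_{n+1}-y_n\|_2\le\Theta^Ch^2 .\tag{11}$$

Put $g_n=\mathbb E\operatorname{tr}(Q\Sigma)(\bar X_n)$, $\Gamma=\delta\sum_n\chi_ng_n$ and $f_n=\mathbb E\langle\tilde D_n,y_n\rangle\ge0$. Lemma 5(c) and $\mathcal LQ=Q^2+\theta Q$ give

$$f_{n+1}=(1-\theta\delta)f_n-\delta\,\mathbb E|y_n|^2+\delta h^3\chi_ng_n+O(\Theta^C\delta h^{7/2}).$$

Summing this identity bounds $\delta\sum_n\mathbb E|y_n|^2$. Iterating it gives $f_{n_1}\le Ch^3e^{-\theta L_2}+\Theta^Ch^{7/2}$, and $\mathbb E|y_{n_1}|^2\le kf_{n_1}$. If $c$ is small, we conclude that

$$\delta\sum_n\mathbb E|y_n|^2\le h^3(\Gamma+1),\qquad\mathbb E|y_{n_1}|^2\le Ch^3/\Theta .\tag{12}$$

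*Step 2: duality.* Apply Lemma 5(c) and (d) to $\langle D_{n+1},y_{n+1}\rangle$. The drift terms cancel, because $\mathcal AQ+A^\top Q+Q(A-Q-\theta I)=0$. We obtain

$$\mathbb E\langle D_{n+1},y_{n+1}\rangle=\mathbb E\langle D_n,y_n\rangle+\delta h^3\chi_ng_n-\mathbb E\langle U_n,y_n\rangle+\mathrm{err}_n .$$

Put $\mathcal E_n=\mathbb E\int_{t_n}^{t_{n+1}}|u|^2dt$. By (10) and (11), the error has three parts.

- The remainder in Lemma 5(c) and the middle term of $r_n$ contribute at most $\Theta^Ch^3(\|D_n\|_2+h^{3/2})\le\Theta^C\delta h^{3.35}$.
- The first term of $r_n$ contributes at most $C\delta\|D_n\|_{8/3}^2\|y_{n+1}\|_4\le\Theta^C\delta h^{3.5}$.
- The last term of $r_n$ and $\mathbb E\langle U_n,y_{n+1}-y_n\rangle$ contribute at most $\Theta^Ch^2\sqrt{\delta\mathcal E_n}\le\eta\mathcal E_n+\Theta^{C}\delta h^4$.

Thus $|\mathrm{err}_n|\le\eta\mathcal E_n+\Theta^C\delta h^{10/3}$.

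At the start of the block, $y_{n_0}=0$. At its end, use $|D|\le\min(|D|,1)+|D|^2$ and (12) to get

$$\mathbb E\langle D_{n_1},y_{n_1}\rangle\le(\Theta h^3)^{1/2}(Ch^3/\Theta)^{1/2}+\Theta^Ch^{3.5}.$$

Now sum over the block, using $\mathbb E\langle U_n,y_n\rangle\le\frac12\mathcal E_n+\frac12\delta\,\mathbb E|y_n|^2$ and (12). Choose $c$ so small that $\Theta^Ch^{1/3}\le1$. This yields

$$(1+2\eta)\sum_n\mathcal E_n\ge h^3(\Gamma-C).$$

*Step 3: summing the blocks.* If $\Theta_0$ is large, then $L_1$ is large and $h$ is small. By Lemma 6(b), $\Gamma-C\ge(\gamma_\star-3\eta)L_1$. Moreover $L_1\ge(1-2\eta)L$. If $T\ge L/\eta$, then $[0,T]$ contains at least $(1-\eta)T/L$ disjoint blocks. The total energy is therefore at least $(\gamma_\star-C\eta)Th^3$, with $C$ depending only on $\gamma_\star$. Renaming $\eta$ completes the proof. ∎

We now prove the theorem. We may assume that $\eta$ is small and $\mathcal V\le\gamma_\star Th^3$. Constants may depend on $\eta$ and $M$.

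*The paths are close.* The mean of $\Xi_n(\Phi)$ does not depend on the spring. By Theorem 2(a) with $K=kI$, its square is at most $CTh^3$. Hence $\mathbb E\,\Xi_n(\Phi)^2\le CTh^3$ for all $\Phi\in\mathcal B$.

For $\omega\in[0,1]$, apply this to $\cos(\omega x_i)$ and $\sin(\omega x_i)$. The two squared corrections add up to at least

$$4R^f_{t_n}R^c_{t_n}\sin^2\big(\omega(Y_n^f-Y_n^c)_i/2\big).$$

Integrating over $\omega$ and summing over $i$ gives

$$\mathbb E\big[R^f_{t_n}R^c_{t_n}\min(|Y_n^f-Y_n^c|^2,1)\big]\le CTh^3 .\tag{13}$$

*Reduction to one shift.* The payoff $\Phi=1$ gives $\mathbb E(R_T^f-R_T^c)^2\le\mathcal V$. So both weights have variance at most $CTh^3$. Let $\tau$ be the first time at which either weight is at distance $\eta$ from $1$, capped at $T$. By Doob's inequality, $\mathbb P(\tau<T)\le CTh^3$.

Set $u^f$ and $u^c$ to zero after $\tau$, and call the resulting fine and coarse paths $\bar X$ and $\bar Y$. Under $d\mathbb Q=R_\tau^f\,d\mathbb P$, the process $\tilde W=W+\int u^fds$ is a Brownian motion and drives $\bar X$. The path $\bar Y$ is driven by $\tilde W+\int u\,ds$, where $u=u^c-u^f$.

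The path $\bar Y$ is driven by a Brownian motion under $R_\tau^c\,d\mathbb P$, and the two densities lie in $[1-\eta,1+\eta]$. So Lemma 6(a) bounds all moments of $D_n=\bar X_n-\bar Y_n$ under $\mathbb Q$. By (13) and the bound on $\mathbb P(\tau<T)$,

$$\mathbb E^{\mathbb Q}\min(|D_n|^2,1)\le C_1Th^3 ,$$

where we take $C_1\ge1$. If $T_0$ is large and $c$ is small, Proposition 1 applies with $\Theta=C_1T$. It gives

$$\mathbb E^{\mathbb Q}\int_0^T|u|^2dt\ge(\gamma_\star-\eta)Th^3 .$$

*From energy to variance.* The ratio $\tilde R_t=R^c_{t\wedge\tau}/R^f_{t\wedge\tau}$ satisfies $d\tilde R=-\tilde R\langle u,d\tilde W\rangle$. By optional stopping and Itô's isometry,

$$\mathcal V\ge\mathbb E(R_\tau^f-R_\tau^c)^2=\mathbb E^{\mathbb Q}\big[R_\tau^f(\tilde R_T-1)^2\big]\ge\frac{(1-\eta)^3}{(1+\eta)^2}\,\mathbb E^{\mathbb Q}\int_0^T|u|^2dt .$$

Since $\eta$ is arbitrary, the theorem follows. ∎

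### Proof of Corollary 4

Feedback springs have $R^f\equiv1$. Theorems 2(b) and 3 therefore give $\gamma(K)\ge\gamma_\star$ for every stabilising $K$. By Theorem 2(c), $\gamma(P_\kappa)\to\gamma_\star$. The limit follows from the same two theorems, and the last assertion follows from Theorem 1. ∎

### Proof of Theorem 5

Here $\Sigma=\frac5{12}b^2(V''')^2$ and $P\le Cb$. The density of $\pi$ is $e^{-2bV}$ divided by a constant between $cb^{-1/2}$ and $C$. Since $V$ is analytic and not quadratic, the zeros of $V'''$ have finite order.

*Upper bound in (a).* Fix a small $\eta>0$. Let $\zeta$ be smooth, concave and non-decreasing, with $\zeta(s)=s$ on $[0,1]$ and $\zeta$ constant on $[2,\infty)$. Put

$$w=e^{2(1-\eta)b(V-H+\eta)},\qquad K=Mb\,\zeta(w),$$

where $M$ is a large constant. Then $K\in C_b^3$, and $K$ is bounded below by a positive number. Direct calculation gives

$$\mathcal Aw=\big[(1-\eta)bV''-2\eta(1-\eta)b^2(V')^2\big]w .$$

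On the compact set $\{w\le1\}=\{V\le H-\eta\}$, we thus have

$$\mathcal LK=-\big[(1+\eta)bV''+2\eta(1-\eta)b^2(V')^2\big]K .$$

The only critical points in this set are nondegenerate minima, so $\mathcal LK\le-K$ there for large $b$.

On $\{w\ge1\}$, concavity gives $\mathcal LK\le CbK$, and also $K\ge Mb$. So $\mathcal LK\le K^2-K$ everywhere if $M$ is large. By Corollary 4 and Theorem 2(c),

$$\gamma_\star\le\gamma(K)\le Cb^3\int w\,d\pi\le Cb^{7/2}e^{-2(1-\eta)b(H-\eta)} .$$

Since $\eta$ is arbitrary, the upper bound follows.

*Lower bound in (a).* For positive $Q\in C^2$ and $\varphi\in C_c^\infty$, integration by parts gives Picone's inequality

$$\int\varphi^2\,\frac{\mathcal AQ}Q\,d\pi\ge-\frac12\int(\varphi')^2d\pi .$$

With $\varphi=\psi e^{bV}$, it implies

$$\int\psi^2\frac{\mathcal LQ}Q\,dx\ge\int\Big(-\tfrac32bV''\psi^2-\tfrac12(\psi')^2-\tfrac12b^2(V')^2\psi^2\Big)dx .$$

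Let $\mu=-V''(x_s)$. By truncating $e^{-s^2/2}$, choose a nonzero $\psi_0\in C_c^\infty$ with $\frac12\int((\psi_0')^2+s^2\psi_0^2)\le\frac34\int\psi_0^2$. Take $\psi(x)=\psi_0(\sqrt{b\mu}\,(x-x_s))$. For large $b$ we obtain

$$\int\psi^2\frac{\mathcal LQ}Q\,dx\ge\frac{b\mu}2\int\psi^2dx .\tag{14}$$

Apply (14) to $Q=P_\kappa$, for which $\mathcal LQ/Q\le P_\kappa$, and let $\kappa\downarrow0$. This gives $\int P\psi^2\ge\frac{b\mu}2\int\psi^2$. Since $P\le Cb$, we have $P\ge b\mu/4$ on a subset of $\operatorname{supp}\psi$ of length at least $cb^{-1/2}$. On $\operatorname{supp}\psi$ we have $V\le H$, and $|V'''|\ge b^{-C}$ whenever $|x-x_s|\ge1/b$. Hence $\gamma_\star\ge b^{-C}e^{-2bH}$.

*Part (b).* Fix a compact interval $I$ of positive length on which $V''<0$ and $V\le H_1+\eta$. On $I$ we have $K\ge a'\ge cb$. Start $X$ in the middle half of $I$. If $c'$ is small and $b$ is large, it stays in $I$ until time $t_*=c'/b$ with probability at least $\frac12$. On that event,

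$$\int_0^{t_*}K^2(J_t^K)^2dt\ge cb\int_0^{t_*}Ke^{-2\int_0^tK}dt=\frac{cb}2\Big(1-e^{-2\int_0^{t_*}K}\Big)\ge c''b .$$

So $Q_K\ge c''b/2$ on the middle half of $I$. Therefore $\gamma(K)\ge c_\eta e^{-2b(H_1+\eta)}$, and $\eta$ is arbitrary.

*Part (c).* If the constant $K$ is stabilising, the positive function $Q^I$ from the proof of Theorem 2 satisfies $\mathcal LQ^I=2KQ^I-1$. So (14) gives $K\ge b\mu/4$. It follows that

$$Q_K\ge\frac{K^2}{2(K+b\sup|V''|)}\ge cb .$$

Integrating $\Sigma$ over the points at distance between $b^{-1/2}$ and $2b^{-1/2}$ from a global minimum gives $\int\Sigma\,d\pi\ge b^{-C}$. This proves (c). ∎

## References

1. L. Arnold, *A formula connecting sample and moment stability of linear stochastic systems*, SIAM J. Appl. Math. 44 (1984).
2. H. Berestycki, F. Hamel and L. Rossi, *Liouville-type results for semilinear elliptic equations in unbounded domains*, Ann. Mat. Pura Appl. 186 (2007).
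3. J.-M. Bismut, *Linear quadratic optimal stochastic control with random coefficients*, SIAM J. Control Optim. 14 (1976).
4. K. D. Elworthy and X.-M. Li, *Formulae for the derivatives of heat semigroups*, J. Funct. Anal. 125 (1994).
5. S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.
6. W. Fang and M. B. Giles, *Multilevel Monte Carlo method for ergodic SDEs without contractivity*, J. Math. Anal. Appl. 476 (2019); arXiv:1803.05932.
7. W. Fang and M. B. Giles, *Importance sampling for pathwise sensitivity of stochastic chaotic systems*, arXiv:2005.12160.
8. M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res. 56 (2008).
9. M. B. Giles, M. B. Majka, L. Szpruch, S. J. Vollmer and K. C. Zygalakis, *Multi-level Monte Carlo methods for the approximation of invariant measures of stochastic differential equations*, Stat. Comput. 30 (2020).
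10. G. Guatteri and F. Masiero, *Ergodic optimal quadratic control for an affine equation with stochastic and stationary coefficients*, arXiv:0804.4362.
11. H. Hoel and S. Ragunathan, *Higher-order spring-coupled multilevel Monte Carlo method for invariant measures*, arXiv:2403.06310.
12. X. Lin and N. Touzi, *Ergodic linear-quadratic optimal control with stochastic coefficients*, arXiv:2610.30219.
13. A. Ni, *Path-kernel method for differentiating unstable diffusions*, arXiv:2503.00718.
14. I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. 22 (1994).
15. J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control 16 (1971).
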